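# Cavity Policy Gradient: Bias-Free Optimality in Performative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative Reinforcement Learning (RL), the deployed policy changes the rewards and transitions that it faces. Known guarantees for reaching a *performatively optimal* policy either retain a bias proportional to the sensitivity of the environment, or optimise a strongly regularised surrogate. We show that this bias disappears for generic rewards. We let the environment's response be chosen adversarially, and let the base rewards be independent across states with bounded density. Under a coverage condition, and below a sensitivity threshold, our **Cavity Policy Gradient** algorithm (CaPG) finds an $\epsilon$-optimal policy for the unregularised objective, for every $\epsilon>0$. It uses $\exp(O(\log^2(1/\epsilon)))$ deployments. Neither the threshold nor this count depends on the number of states, although the objective can have exponentially many local maxima. For two actions and exogenous transitions, we locate the threshold exactly. If $\varphi$ bounds the reward density and $J$ is the cross-state influence, optimality is attainable when $\varphi J<1$. When $\varphi J>1$, removing a constant bias can require exponentially many deployments, and is NP-hard under randomised reductions even for a known environment.

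## 1 Introduction

A deployed policy often changes its own environment: lending rules move credit scores, and recommendations move tastes. Perdomo et al. (2020) formalised this effect for prediction, and Mandal et al. (2023) for RL. Most subsequent work in RL seeks *stable* policies, which are best responses to the environment they induce. A designer who cares about the return wants an *optimal* policy, which earns the most once the environment has responded.

Two recent works target optimality. Basu et al. (2025) analyse gradient ascent on the performative value (PePG). Their suboptimality bound contains a term, proportional to the environment's Lipschitz constants, that does not shrink with the number of iterations. They ask for the minimal conditions under which policy gradient methods reach the optimum, and suggest that the bias may be inherent. Chen and Huang (2025) obtain a bias-free guarantee for an entropy-regularised objective whose regulariser dominates the performative shift.

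Both analyses use gradient domination, which makes every stationary point nearly optimal. Without regularisation, this route cannot give zero bias.

**Example 1 (Lending to paired segments).** A lender approves customer segment $s\in\{1,\dots,S\}$ with probability $x_s$. Segments come in pairs, and approving one raises the return on its partner. The value per step is
$$\frac1S\Big[\sum_s\Delta_sx_s+J\sum_{\text{pairs }\{s,s'\}}(x_s-\tfrac12)(x_{s'}-\tfrac12)\Big],$$
where $0<J<1$ and the margins $\Delta_s$ are independent and uniform on $[-\frac12,\frac12]$. With probability $J^2$, both margins of a pair lie in $(-J/2,J/2)$. Approving both and rejecting both are then strict local maxima. Thus there are typically $e^{\Omega(J^2S)}$ local maxima, and the worst loses $\Omega(J^3)$.

This leads to two questions.

> 1. *Can policy gradients find the unregularised performative optimum with no residual bias?*
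> 2. *At what strength of performativity does this become impossible?*

**Our contributions** answer them in the smoothed-analysis model, where the base rewards are random and the rest of the environment is adversarial.

**I. Algorithm Design.** CaPG fixes a few action probabilities, recursively optimises the others, and reads the performative gradient at the result (Section 3). From these gradients it reconstructs the best attainable value as a function of each single probability, and maximises that function globally.

**II. Convergence to Performative Optimality.** For any finite action set, any discount factor, and policy-dependent rewards and transitions, CaPG has no bias below a sensitivity threshold (Theorem 1). Its number of deployments does not depend on the number of states. A variant needs only sampled trajectories (Corollary 1). The main tool is a comparison inequality for the global maximisers of two non-concave functions (Lemma 3).

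**III. A Sharp Threshold.** For two actions and exogenous transitions, CaPG succeeds whenever $\varphi J<1$ (Theorem 2). Beyond $1$, a constant bias is unavoidable for every efficient algorithm (Theorem 3).

## 2 Preliminaries: From Performative RL to Generic Rewards

### 2.1 Discounted Performative MDPs

There are $S$ states, $A\ge2$ actions, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$ with full support. Write $H=1/(1-\gamma)$. A policy $\pi$ assigns an action distribution $\pi_s$ to each state $s$. A Performative Markov Decision Process (PeMDP) assigns rewards $r_\pi$ and transitions $P_\pi$ to each policy.

Let $V$ and $Q$ be the value functions of $\pi$ in its own environment $(r_\pi,P_\pi)$, and let $w(s)=\sum_t\gamma^t\Pr(s_t=s)$ there. The performative value and the suboptimality are
$$f(\pi)=\sum_s\rho(s)V(s),\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'}f(\pi')-f(\pi).$$
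A maximiser $\pi^\star$ of $f$ is *performatively optimal*. It may be stochastic.

A *deployment* of $\pi$ reveals $r_\pi$, $P_\pi$ and their first derivatives in $\pi$. This gives exact performative gradients, as in the analysis of PePG. Corollary 1 replaces this feedback by samples.

### 2.2 Generic Rewards, Sensitivity and Coverage

Fix a reference policy $\pi_0$ and write $r_\pi=\xi+u_\pi$ with $u_{\pi_0}=0$. We call $\xi$ the *base reward*. The *response* $\pi\mapsto(u_\pi,P_\pi)$ is twice continuously differentiable, unknown to the learner, and fixed before $\xi$ is drawn.

**Assumption 1 (Generic rewards).** The vectors $\xi(s,\cdot)\in[0,1]^A$ are independent across states, with densities at most $\Phi$.

A uniformly random reward table has $\Phi=1$. Below, $\partial_i$ denotes a derivative along $e_a-e_b$ in the block $\pi_i$. Bounds on $\partial_i$ hold for all pairs of actions $a,b$.

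**Assumption 2 (Sensitivity $\ell$).** There are non-negative arrays $L$ and $M$ such that, at every policy,
$$|\partial_iu(s,a)|\le L(s,i),\qquad |\partial_iP(s'|s,a)|\le L(s,i)P(s'|s,a),$$
$$|\partial_i\partial_ju(s,a)|\le M(s,i,j),\qquad |\partial_i\partial_jP(s'|s,a)|\le M(s,i,j)P(s'|s,a).$$
They satisfy
$$\sum_iL(s,i)\le\ell,\qquad\sum_s\rho(s)L(s,i)\le\ell\rho(i),\qquad\sum_{s,j}\rho(s)M(s,i,j)\le\ell\rho(i).$$

Only total influences are bounded, so every state may affect every other. The assumption covers smooth responses to an aggregate such as the overall approval rate, responses to neighbouring states, and combinations of the two.

**Assumption 3 (Coverage $\Gamma$).** There is a matrix $G$ with the following property. Starting from $(s,a)$ and following any policy under any kernel $P_{\pi'}$, the expected discounted number of visits to $s'$ is at most $G(s,s')$. Moreover,
$$\sum_{s'}G(s,s')\le\Gamma,\qquad\sum_s\rho(s)G(s,s')\le\Gamma\rho(s').$$

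It follows that $G\ge I$, $\Gamma\ge H$ and $\rho\le w\le\Gamma\rho$. If $P_\pi(s'|s,a)\le C\rho(s')$ always, we can take $\Gamma=1+CH$. In a planar gridworld with uniform $\rho$, the choice $G(s,s')=H\gamma^{\mathrm{dist}(s,s')}$ gives $\Gamma\le4H^3$. Neither bound depends on $S$.

We write $X\lesssim Y$ if $X\le(A\Gamma)^{C}Y$ for an absolute constant $C$. Whenever we use Assumption 2, we take $0<\ell\le1$.

## 3 Cavity Policy Gradient in Performative RL

### 3.1 Impact of Pinning on PeMDPs

In the direct parametrisation, the performative gradient along $e_a-e_b$ at state $i$ is $\partial_if=w(i)D_i^{ab}$, where
$$D_i^{ab}=Q(i,a)-Q(i,b)+\beta_i,\qquad
\beta_i=\frac1{w(i)}\sum_{x,y}w(x)\pi(y|x)\big[\partial_iu(x,y)+\gamma\,\partial_iP(\cdot|x,y)^\top V\big].\tag{1}$$

CaPG works with modified versions of the PeMDP. The modifications exist only in the learner's calculations.

**Definition 1 (Instances and pins).** An *instance* $I$ gives the following data $I_s$ at each state.

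- A *shape*: $d_s\le A-1$ *pinned* actions with prescribed probabilities. The other actions form the *free* set $F_s$ and share the remaining mass $m_s>0$.
- *Reward parameters* $(z_s,\zeta_s)$ in the box $[-1,3d_s]\times[0,1+1/A]^{F_s}$. The base reward of action $a$ is $z_s+\zeta_{s,a}$ if $a$ is free, and $z_s$ if it is pinned.

The response $(u,P)$ is unchanged. A policy is *feasible* if it uses the prescribed probabilities.

Suppose $|F_s|\ge2$, $a\in F_s$, $t\in(0,m_s)$ and $c\in[-1,3d_s+3]$. *Pinning $(s,a)$ at $(t,c)$* prescribes $\pi(a|s)=t$, discards $\zeta_{s,a}$, and replaces $z_s$ by $c$.

The original PeMDP is an instance with no pins: draw $z_s$ uniformly from $[-1/A,0]$ and set $\zeta_{s,a}=\xi(s,a)-z_s$. Under Assumption 1, $(z_s,\zeta_s)$ then has density at most $3A\Phi$ relative to the uniform law on its box. In every instance, rewards are bounded in absolute value by $R=3A$.

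The *base MDP* of an instance has its base rewards, its feasible policies and the kernel $P_{\pi_0}$. Let $V^\circ$ and $Q^\circ$ be its optimal value functions. The *gap* of a free action $a$ at $s$ is $\max_{b\in F_s}Q^\circ(s,b)-Q^\circ(s,a)$. Put
$$\tau=7H\Gamma(1+RH)\ell .$$
A feasible policy is *near-greedy* if every free action that it uses has gap at most $3\tau$.

**Lemma 1 (Localisation).** *In every instance:*

*(a) An optimal policy uses only free actions of gap at most $\tau$.*

*(b) At a near-greedy policy, if $a,b\in F_s$ have gaps at most $3\tau$, then $|Q(s,a)-Q(s,b)|\lesssim\ell$ and $|D_s^{ab}|\lesssim\ell$.*

**Lemma 2 (Influence).** *There is a deterministic matrix $B\ge0$, with row sums $\lesssim1$, such that the following hold for all policies and all rewards bounded by $R$.*

*(a) Along $e_{a'}-e_{b'}$ at state $j$, we have $|\partial_jD_i^{ab}|\le\big(\ell+|Q(j,a')-Q(j,b')|\big)B(i,j)$.*

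*(b) Changing the base rewards at $j$ by at most $\lambda$ changes $D_i^{ab}$ by at most $\lambda B(i,j)$.*

Thus states interact with total strength $\lesssim\ell$ on near-greedy policies, even when the transitions couple them strongly.

**Definition 2 (Profile and slope).** Fix $s$ and $a\in F_s$, with $|F_s|\ge2$. The *profile* $U(t,c)$ is the optimal value, divided by $\rho(s)$, of the instance with $(s,a)$ pinned at $(t,c)$. It extends continuously to $\Omega=[0,m_s]\times[-1,3d_s+3]$. The *slope* of a policy in this pinned instance is
$$q(\pi)=\min_{b\in F_s\setminus\{a\}}D_s^{ab}(\pi).$$

The profile does not depend on $(z_s,\zeta_{s,a})$. Moreover, the optimal policy of the instance before this pin satisfies
$$\pi^\star(a|s)\in\arg\max_t\;U(t,\,z_s+t\zeta_{s,a}).\tag{2}$$
Indeed, if $\pi(a|s)=t$ and $c=z_s+t\zeta_{s,a}$, pinning leaves the expected reward at $s$ unchanged.

Appendix B shows that $U$ is Lipschitz and that, almost everywhere,
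$$1\le U_c\le\Gamma,\qquad U_t=q\,U_c,\tag{3}$$
where subscripts denote partial derivatives and $q$ is the slope of the pinned optimum.

### 3.2 Algorithm: Cavity Policy Gradient (CaPG)

By (3), gradients at pinned optima determine the level curves of $U$. By (2), these curves determine $\pi^\star(a|s)$. CaPG estimates the pinned optima recursively.

Divide $\Omega$ into $n\times n$ equal cells, and split each cell into two triangles. Given an estimate $\hat q$ that is constant on cells, fit a profile by solving
$$\hat U\in\arg\min\Big\{\int_\Omega|\hat U_t-\hat q\,\hat U_c|\ :\ \hat U\text{ continuous, affine on each triangle},\ 1\le\hat U_c\le\Gamma\Big\}.\tag{4}$$
This is a linear program. Ties are broken by a fixed rule.

> **Algorithm 1: $\mathrm{CaPG}(I,k)$**, with parameters $N,n,p$
>
> 1. Solve the base MDP of $I$. Let $\mathcal A_s$ be the set of free actions at $s$ with gap at most $2\tau$.
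> 2. If $k=0$, return a feasible policy whose free mass lies on the sets $\mathcal A_s$.
> 3. Run $N$ independent *probes*. Each probe does the following.
>    - Pin each state with $|F_s|\ge2$ independently with probability $p$, using a uniform $a\in F_s$ and a uniform $(t,c)\in\Omega$. Call the result $I^+$.
>    - Compute $\hat\pi=\mathrm{CaPG}(I^+,k-1)$ and deploy it.
>    - For each new pin, record the slope $q(\hat\pi)$ in $I^+$.
> 4. For each $s$ with $|F_s|\ge2$ and each $a\in F_s$, let $\hat q$ on a cell be the first slope recorded there for $(s,a)$, or $0$ if there is none. Solve (4), and take $\hat t_{s,a}\in\arg\max_t\hat U(t,z_s+t\zeta_{s,a})$.
> 5. Return a feasible policy, with free mass on the sets $\mathcal A_s$, that minimises $\sum_{a\in\mathcal A_s}|\pi(a|s)-\hat t_{s,a}|$ at each state with $|\mathcal A_s|\ge2$.

One initial deployment of $\pi_0$ reveals $\xi$ and $P_{\pi_0}$. The recursion then uses $N+\dots+N^k$ deployments. Each probe serves many states at once, which is why $N$ need not grow with $S$.

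## 4 Convergence Analysis of CaPG

**Challenges and Three Step Analysis.** A tiny gradient error can move a global maximiser across the whole simplex, so errors do not contract for a fixed reward table. We show that they contract in expectation. The key fact is that neither $U$ nor $\hat U$ depends on $(z_s,\zeta_{s,a})$, so we can integrate over these two variables.

**Step 1: Comparing Global Maximisers.** On average, maximisers are as close as gradients are. No concavity is needed.

**Lemma 3 (Comparison).**

*(a) Let $U,\hat U$ be Lipschitz on $[0,1]$. Let $t^\star$ maximise $\Delta t+U(t)$, and let $\hat t$ maximise $\Delta t+\hat U(t)$. Then*
$$\int_{\mathbb R}|t^\star-\hat t|\,d\Delta\le\int_0^1|U'-\hat U'|\,dt.$$

*(b) Let $U,\hat U$ be Lipschitz on $\Omega=[0,m]\times[c_0,c_1]$, with $U_c,\hat U_c\ge1$. Let $t^\star$ and $\hat t$ maximise them along the line $c=z+t\zeta$. Let $T$ be a measurable set of pairs $(z,\zeta)$ whose line stays in $(c_0,c_1-1)$, and along whose line $U$ varies by at most $1$. Then*
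$$\int_T|t^\star-\hat t|\,dz\,d\zeta\le\int_\Omega|U_t\hat U_c-U_c\hat U_t|\,dt\,dc.$$

Part (a) is a form of the classical $L^1$ contraction property of order-preserving maps (Crandall and Tartar, 1980). It does not suffice for MDPs, because raising the reward at $s$ makes other states steer towards $s$. Part (b) accounts for this feedback.

**Step 2: Fitting the Profile.** The linear program turns accurate slopes into a small right-hand side in Lemma 3(b).

**Lemma 4 (Fitting).** *Choose any interior point in each cell $\omega$. Let $q_\omega$ be the slope of an optimal policy of the instance pinned at that point. For every $\hat q$, the solution of (4) satisfies*
$$\int_\Omega|U_t\hat U_c-U_c\hat U_t|\lesssim\sum_\omega|\omega|\,|q_\omega-\hat q_\omega|+n^{-1/2}.$$

**Step 3: Contraction over the Recursion.** By Lemmas 1 and 2, a policy error $e$ at depth $k-1$ causes a slope error $\lesssim\ell e$. By Steps 1 and 2, this causes a policy error $\lesssim\Phi\ell e$ at depth $k$. Appendix D proves this recursion, including the interference between simultaneous pins.

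> **Theorem 1 (Bias-free convergence of CaPG).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1–3 hold, and*
> $$\kappa:=(A\Gamma)^C\,\Phi\,\ell\le\tfrac12 .$$
> *For $\epsilon\in(0,\frac12]$, let $k=\lceil\log(2/\epsilon)/\log(1/\kappa)\rceil$. With suitable parameters, CaPG uses $(A\Gamma\Phi/\epsilon)^{O(k)}$ deployments and returns $\hat\pi$ such that*
> $$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\epsilon,\qquad\max_s\mathbb E\,\mathrm{TV}(\hat\pi_s,\pi^\star_s)\le\epsilon .$$
> *Its running time is $\mathrm{poly}(S)\,(A\Gamma\Phi/\epsilon)^{O(k)}$. Expectations are over $\xi$ and the algorithm.*

**Corollary 1 (Trajectory feedback).** *Suppose that deploying a policy yields only sampled trajectories from $\rho$, with bounded reward observations. After enlarging $C$, a variant of CaPG attains $\mathbb E\,\mathrm{SubOpt}\le\epsilon$ from $\mathrm{poly}(S,1/\min_s\rho(s))\,(A\Gamma\Phi/\epsilon)^{O(k)}$ trajectories.*

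| Algorithm | Objective | Main condition | Residual bias |
|---|---|---|---|
| PePG (Basu et al., 2025) | unregularised or regularised | smooth response, coverage | proportional to sensitivity |
| 0-FW (Chen and Huang, 2025) | regularised | regulariser dominates the shift, coverage | none for the regularised objective |
| CaPG (Theorem 1) | unregularised | generic rewards, $(A\Gamma)^C\Phi\ell\le\frac12$ | none |
| CaPG (Theorem 2) | unregularised | exogenous, $\varphi J<1$ | none |
| Any efficient algorithm (Theorem 3) | unregularised | exogenous, $\varphi J>1$ allowed | a positive constant |

*Table 1: Guarantees for performative optimality. The first two methods have polynomial cost in $1/\epsilon$, whereas the cost of CaPG is quasi-polynomial.*

**Implications.**

*1. Most reward tables are tractable.* Fix any response that satisfies the theorem with $\Phi=1$, and run CaPG with accuracy $\epsilon\delta$. By Markov's inequality, its expected suboptimality is at most $\epsilon$ on all but a $\delta$-fraction of the reward tables in $[0,1]^{SA}$.

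*2. Cost.* For fixed $A,\Gamma,\Phi$, the number of deployments is $\exp(O(\log^2(1/\epsilon)))$. It is polynomial when $\epsilon$ is any fixed power of $\kappa$.

*3. Prior knowledge.* CaPG needs only the numbers $\ell,\Gamma,\Phi$. It does not need to know which states influence which.

**Convergence for Exogenous PeMDPs.** Call a PeMDP *exogenous* if it has two actions and its transitions depend on neither the action nor the policy. Example 1 is of this form. Then $\mu=(1-\gamma)w$ is a fixed distribution. With $x_s=\pi(1|s)$ and $\Delta_s=\xi(s,1)-\xi(s,0)$,
$$(1-\gamma)f=\text{const}+\sum_s\mu_s\Delta_sx_s+g(x),\qquad g(x)=\sum_{s,a}\mu_s\pi(a|s)u_\pi(s,a).\tag{5}$$
Define the marginal performative effect and the *cross-state influence* by
$$q_s=\frac1{\mu_s}\frac{\partial g}{\partial x_s},\qquad J=\max_s\sum_{j\ne s}\sup_x\Big|\frac{\partial q_s}{\partial x_j}\Big|.$$
Let $\Lambda$ bound $|q_s|$ and $|\partial q_s/\partial x_s|$. The next result does not use Assumptions 1–3.

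> **Theorem 2 (Convergence up to the threshold).** *In an exogenous PeMDP, let the $\Delta_s\in[-1,1]$ be independent with densities at most $\varphi$. Suppose $\varphi J\le\kappa$ for some $\kappa\in(0,1)$. For $\epsilon\in(0,\frac12]$, let $k=\lceil\log(2/\epsilon)/\log(1/\kappa)\rceil$. A one-dimensional version of CaPG uses $(k(1+\varphi\Lambda)/\epsilon)^{O(k)}$ deployments, takes $\mathrm{poly}(S)$ times as many operations, and returns $\hat x$ with*
> $$\max_s\mathbb E|\hat x_s-x_s^\star|\le\epsilon,\qquad(1-\gamma)\,\mathbb E\,\mathrm{SubOpt}\le(1+\Lambda)\epsilon .$$

The threshold does not involve $\Lambda$. A state's response to its own action probability may be arbitrarily strong and non-concave.

## 5 Hardness Analysis

The constant $1$ in Theorem 2 is optimal for every discount factor.

> **Theorem 3 (Hardness beyond the threshold).** *For every $\kappa>1$ there is $\epsilon_\kappa>0$ with the following property. Fix $\gamma$ and $\varphi\ge2$. Consider exogenous PeMDPs with uniform $\rho$, uniform transitions and $J,\Lambda\le\kappa/\varphi$, where the $\Delta_s$ are independent and uniform on $[-\frac1{2\varphi},\frac1{2\varphi}]$. Suppose an algorithm guarantees*
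> $$(1-\gamma)\,\mathbb E\,\mathrm{SubOpt}\le\epsilon_\kappa/\varphi .$$
> *(a) If it does so for all such PeMDPs, it needs $e^{\Omega_\kappa(S)}$ deployments.*
>
> *(b) If it does so in polynomial time for all such PeMDPs whose response is affine and given explicitly, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Implications.** Take $\xi(s,0)$ independently uniform on $[\frac14,\frac34]$. The hard instances of Appendix F then satisfy Assumptions 1–3 with $\Phi=2\varphi$, $\Gamma=H$ and $\ell=O(\kappa/\varphi)$. Hence the condition on $\Phi\ell$ in Theorem 1 is necessary up to the factor $(A\Gamma)^{O(1)}$. Letting $\varphi$ grow shows that, without a density bound, a bias $\Omega(\ell/(1-\gamma))$ is unavoidable for efficient algorithms at arbitrarily small $\ell$.

## 6 Discussions, Limitations, and Future Works

Whether the bias in performative RL is inherent depends on the sensitivity of the environment relative to the spread of the rewards. Below a threshold, performative gradients suffice to find the global optimum. Beyond a threshold of the same form, no efficient method does.

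Three limitations remain. First, the cost is quasi-polynomial in $1/\epsilon$, and we do not know whether a polynomial bound holds. CaPG establishes tractability and is not tuned for practice. Second, the threshold is exact only for exogenous PeMDPs. For general PeMDPs it is determined up to a polynomial in $A\Gamma$. Third, we use independence across states and a two-sided coverage condition, neither of which follows from the assumptions of Basu et al. (2025). Weakening them is a natural next step.

---

# Appendix

## A Extended Related Works

**Performative learning.** Stability in RL is studied by Mandal et al. (2023), Rank et al. (2024) and Mandal (2026). The last work builds on the stable mixtures of Farina and Perdomo (2026). Miller et al. (2021) reach optimality in prediction when the performative risk is convex. Anagnostides et al. (2026) prove a computational transition for *stability* with strongly convex losses. Our transition concerns *optimality*, and the objective can have exponentially many local maxima on its tractable side.

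**Correlation decay.** The closest technique is the cavity expansion of Gamarnik, Goldberg and Weber (2014), which builds on Weitz (2006) among others. We take from them the idea of recursively pinning a decision and averaging over its own random reward. They treat finitely many choices and known pairwise interactions on bounded-degree graphs, and obtain fully polynomial schemes under sufficient conditions on the degree. We treat continuous decisions, unknown interactions of any order and degree, and rewards weighted by a policy-dependent occupancy.

The condition $\varphi J<1$ is an analogue, for maximisers, of the uniqueness condition of Dobrushin (1968). The random input model follows Spielman and Teng (2004) and Beier and Vöcking (2006). Theorem 3(a) uses a standard hidden-direction argument. Theorem 3(b) uses mean-field blocks as gadgets, as in hardness proofs for Ising models (Galanis et al., 2024).

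## B Impact of Pinning on PeMDPs (Section 3.1)

Let $P^\pi$ be the state transition matrix of $\pi$ in its own environment, and let $G_\pi=(I-\gamma P^\pi)^{-1}$. Differentiating the Bellman equation along $e_{a'}-e_{b'}$ at state $j$ gives
$$\partial_jV=G_\pi h,\qquad h(x)=\mathbf 1_{x=j}\big(Q(j,a')-Q(j,b')\big)+\sum_y\pi(y|x)\big[\partial_ju(x,y)+\gamma\,\partial_jP(\cdot|x,y)^\top V\big].\tag{6}$$
Averaging over $\rho$ gives (1).

Put $\beta_0=\Gamma(1+RH)\ell$. Assumptions 2 and 3 give $|\beta_i|\le\beta_0$. A difference $\pi_j-\pi_j'$ is a non-negative combination of directions $e_a-e_b$ with total weight $\mathrm{TV}(\pi_j,\pi_j')\le1$. Integrating from $\pi_0$ therefore gives
$$|u_\pi(s,a)|\le\ell,\qquad\|P_\pi(\cdot|s,a)-P_{\pi_0}(\cdot|s,a)\|_1\le\ell .$$
So one-step Bellman backups in the two environments differ by at most $\beta_0$ on functions bounded by $RH$.

**Proof of Lemma 1.** (a) At an optimum, $D_s^{ab}\le0$ whenever $a,b$ are free and $\pi(b|s)>0$. Hence every used free action has a $Q$-value within $\beta_0$ of the best free action.

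It follows that $V$ solves the Bellman optimality equation of the base MDP up to an error $2\beta_0$. Thus $\|V-V^\circ\|_\infty\le2H\beta_0$ and $\|Q-Q^\circ\|_\infty\le3H\beta_0$. A used free action therefore has gap at most $\beta_0+6H\beta_0\le\tau$.

(b) For a near-greedy $\pi$, the function $V^\circ$ solves the evaluation equation of $\pi$ in its own environment up to an error $3\tau+\beta_0$. Hence $\|Q-Q^\circ\|_\infty\lesssim\ell$. Both claims follow, since $|Q^\circ(s,a)-Q^\circ(s,b)|\le3\tau$. ∎

**Proof of Lemma 2.** For a matrix $E$, write $E^*(i,x)=\rho(x)E(x,i)/\rho(i)$. Define
$$X=G(I+L/\ell),\qquad Y=G^*(I+L),\qquad\bar M(i,j)=\sum_x\rho(x)M(x,i,j)/\rho(i).$$
The matrices $X$ and $Y$ have row sums at most $2\Gamma$. The matrices $L^*$ and $\bar M$ have row sums at most $\ell$.

Put $\ell'=\ell+|Q(j,a')-Q(j,b')|\lesssim1$. Assumption 3 gives $\gamma P(\cdot|x,y)^\top G_\pi\le G(x,\cdot)$. With (6), this yields
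$$|\partial_jQ(x,y)|+\gamma P(\cdot|x,y)^\top|\partial_jV|\lesssim\ell'X(x,j).$$
Similarly, the identity $\partial_jw^\top=\gamma w^\top(\partial_jP^\pi)G_\pi$ yields
$$|\partial_jw(x)|\le w(j)G(j,x)+\sum_{x'}w(x')L(x',j)G(x',x)\le\Gamma\rho(x)Y(x,j).\tag{7}$$

Now differentiate $\beta_i$ in (1). The derivative falls on $w(x)$, on $\pi(y|x)$, on $(\partial_iu,\partial_iP)$, on $V$, or on $1/w(i)$. In this order, the five contributions give
$$|\partial_j\beta_i|\lesssim\big(L^*Y+L^*+\bar M+L^*X+\ell Y\big)(i,j).$$
This matrix has row sums $\lesssim\ell$. Together with the bound on $\partial_jQ$, it proves (a).

For (b), the change in rewards leaves $w$ fixed. It changes $Q(x,y)$ by at most $\lambda G(x,j)$, and $\beta_i$ by at most $\lambda\Gamma(L^*G)(i,j)$. Let $B$ be the sum of the matrices obtained for (a) and (b). ∎

**Regularity of the profile.** Write a feasible policy of the pinned instance as
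$$\pi_s=(\text{earlier pins})+te_a+(m_s-t)\nu,$$
where $\nu$ is a distribution on $F_s\setminus\{a\}$. Let $\theta$ collect $\nu$ and the policies at the other states. Then
$$U(t,c)=\max_\theta\Psi(t,c,\theta),\qquad\Psi=f/\rho(s),$$
and $\theta$ ranges over a fixed compact set. We have
$$\Psi_c=w(s)/\rho(s)\in[1,\Gamma],\qquad\Psi_t=\Psi_c\sum_b\nu(b)D_s^{ab}.$$
By Lemma 2 and (7), all first and second derivatives of $\Psi$ in $(t,c)$ are $\lesssim1$ in absolute value. In particular, $U$ is Lipschitz.

If $\theta$ is optimal and $t<m_s$, first-order optimality puts $\nu$ on the minimisers of $b\mapsto D_s^{ab}$. Hence $\Psi_t=q\Psi_c$ there. Since $\Psi(\cdot,\theta)$ touches $U$ from below, every two-sided partial derivative of $U$ that exists equals that of $\Psi$. This proves (3).

## C Comparison and Fitting Lemmas

**Proof of Lemma 3(a).** Let $U^+$ and $U^-$ vanish at $0$ and have derivatives $\max(U',\hat U')$ and $\min(U',\hat U')$. Put $v^\pm(\Delta)=\max_t[\Delta t+U^\pm(t)]$, with maximisers $t^\pm$.

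For almost every $\Delta$, all four maximisers are unique and $(v^\pm)'=t^\pm$. Adding a non-decreasing function cannot decrease a unique maximiser, so both $t^\star$ and $\hat t$ lie in $[t^-,t^+]$. For very negative $\Delta$ both $t^\pm$ equal $0$, and for very positive $\Delta$ both equal $1$. Therefore
$$\int|t^\star-\hat t|\,d\Delta\le\big[v^+-v^-\big]_{-\infty}^{\infty}=U^+(1)-U^-(1)=\int_0^1|U'-\hat U'|.\qquad∎$$

**Proof of Lemma 3(b).** We use the area formula (Evans and Gariepy, 1992, Section 3.3). For a Lipschitz map $F$ from a planar domain to $\mathbb R^2$ and a measurable set $E$, it states that
$$\int_E|\det DF|=\int_{\mathbb R^2}\#\big(E\cap F^{-1}(y)\big)\,dy .$$

*Step 1: The distance is bounded by a Jacobian.* Let $v(z,\zeta)=\max_tU(t,z+t\zeta)$, and define $\hat v$ likewise. Both are Lipschitz on the open set of lines that stay in $(c_0,c_1-1)$.

Suppose $v$ is differentiable at $(z,\zeta)$ and $t^\star$ is a maximiser. Moving in either direction $\pm(-t^\star,1)$ leaves $z+t^\star\zeta$ fixed, so it cannot decrease $v$. Hence $v_\zeta=t^\star v_z$. Also $v_z\ge1$, so the maximiser is unique. The same holds for $\hat v$. Wherever both functions are differentiable,
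$$|\det D(v,\hat v)|=v_z\hat v_z\,|t^\star-\hat t|\ge|t^\star-\hat t| .$$

Let $T'\subseteq T$ be the set of these points with $t^\star\ne\hat t$. By the area formula, it suffices to prove, for each $(\alpha,\hat\alpha)$, that
$$\#\{(z,\zeta)\in T':(v,\hat v)=(\alpha,\hat\alpha)\}\le\#\{(t,c)\in\Omega:(U,\hat U)=(\alpha,\hat\alpha)\}.\tag{8}$$

*Step 2: Each line produces a crossing.* Let $\lambda(t)=z+t\zeta$ be counted on the left of (8). For every $t$, we have $\alpha-1\le U(t,\lambda(t))\le\alpha$. Since $U_c\ge1$, there is a unique $c(t)\in[\lambda(t),\lambda(t)+1]$ with $U(t,c(t))=\alpha$. This curve is continuous and stays in $\Omega$.

At $t^\star$ we have $c(t^\star)=\lambda(t^\star)$. Uniqueness of $\hat t$ then gives $\hat U(t^\star,c(t^\star))<\hat\alpha$. At $\hat t$, uniqueness of $t^\star$ gives $c(\hat t)>\lambda(\hat t)$, so $\hat U(\hat t,c(\hat t))>\hat\alpha$. Hence some point counted on the right of (8) has its $t$-coordinate in the open interval $E_\lambda$ between $t^\star$ and $\hat t$.

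*Step 3: Different lines produce different crossings.* Let $\lambda'\ne\lambda$ also be counted on the left. At the maximiser $t^\star$ of $\lambda$,
$$U(t^\star,\lambda'(t^\star))\le\alpha=U(t^\star,\lambda(t^\star)),$$
so $\lambda'(t^\star)\le\lambda(t^\star)$. Using $\hat U$ in the same way gives $\lambda'(\hat t)\le\lambda(\hat t)$.

The non-zero affine function $\lambda-\lambda'$ is thus positive on $E_\lambda$. By symmetry it is negative on $E_{\lambda'}$. The two intervals are disjoint, which proves (8). ∎

**Proof of Lemma 4.** *Step 1: Gradients vary little on an average cell.* Let $\mathrm{osc}(\omega)$ be the diameter of the set of gradients $\nabla_{t,c}\Psi(x,\theta)$, where $x$ ranges over the closed cell $\omega$ and $\theta$ is optimal at $x$. We claim that
$$\sum_\omega|\omega|\,\mathrm{osc}(\omega)\lesssim n^{-1/2}.\tag{9}$$

Choose $\Lambda_0\lesssim1$ so that every function $\Psi(\cdot,\theta)+\Lambda_0|\cdot|^2$ is convex. Then $W=U+\Lambda_0|\cdot|^2$ is convex, with Lipschitz constant $\lesssim1$. For optimal $\theta$, the vector $\nabla\Psi(x,\theta)+2\Lambda_0x$ is a subgradient of $W$ at $x$.

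Fix a coordinate direction $e$ and $r>0$. Take $y\in\omega$ with $y\pm re\in\Omega$, and apply the subgradient inequalities at $y\pm re$. Since cells have diameter $\lesssim1/n$, the $e$-components of the gradients on $\omega$ lie in an interval of length
$$\lesssim\frac{W(y+re)-2W(y)+W(y-re)}{r}+\frac1{nr}+\frac1n .$$
Integrate over $y$. Along each line in direction $e$, the second difference telescopes to a quantity $\lesssim r^2$. The excluded points have area $\lesssim r$, and $\mathrm{osc}\lesssim1$ there. Taking $r=n^{-1/2}$ proves (9).

*Step 2: The linear program.* Write $q=U_t/U_c$, and let $\bar U$ be the piecewise affine interpolant of $U$. Its partial derivatives are averages of those of $U$ along cell edges. So $\bar U$ is feasible in (4), and $|\nabla\bar U-\nabla U|\le2\,\mathrm{osc}(\omega)$ almost everywhere on $\omega$. Hence
$$\int|\hat U_t-\hat q\hat U_c|\le\int|\bar U_t-\hat q\bar U_c|\lesssim\int|q-\hat q|+n^{-1/2}.$$
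Moreover,
$$|U_t\hat U_c-U_c\hat U_t|=U_c\,|q\hat U_c-\hat U_t|\le\Gamma^2|q-\hat q|+\Gamma|\hat U_t-\hat q\hat U_c| .$$
Finally, $|q-q_\omega|\lesssim\mathrm{osc}(\omega)$ almost everywhere on $\omega$, because both are ratios $\Psi_t/\Psi_c$ with $\Psi_c\ge1$. Another use of (9) completes the proof. ∎

## D Convergence of CaPG for General PeMDPs

A probe pins many states, whereas the profile at $s$ involves only one new pin. We track the extra pins as a contamination.

Call a random pair of instances $(I,I')$ *$\delta$-admissible* if:

1. The pairs $(I_j,I_j')$ are independent across states $j$.
2. Each $I_j$ has a deterministic shape, and its reward parameters have density at most $3A\Phi$ relative to the uniform law on their box.
3. $\Pr(I_j\ne I_j')\le\delta$ for every $j$.

The optimum $\pi^\star$ of $I$ is almost surely unique. Indeed, the optimal value is convex in the reward parameters, and its gradient, where it exists, determines every $w(s)$ and every $w(s)\pi^\star(a|s)$.

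Let $e_k(\delta)$ be the supremum of $\mathbb E\,\mathrm{TV}(\hat\pi_s,\pi^\star_s)$ over states $s$ and $\delta$-admissible pairs, where $\hat\pi=\mathrm{CaPG}(I',k)$.

**Lemma 5 (Contraction).** *There is $K\lesssim1$ such that, if $K\ell\le1$ and $k\ge1$, then*
$$e_k(\delta)\le K\Phi\ell\,e_{k-1}(\delta+p)+K\Phi\Big[\frac{\delta+p}{\ell}+n^{-1/2}+e^{-Np/(An^2)}\Big].$$

**Proof.** *Step 1: Contamination rarely affects the gaps.* Let $Z=\{j:I_j\ne I'_j\}$. Call $j$ *spoiled* if $j\in Z$ or $(G\mathbf 1_Z)(j)>\tau/(16RH)$. By Markov's inequality,
$$\Pr(j\text{ is spoiled})\lesssim\delta/\ell.\tag{10}$$

Let $P^\circ$ be the state transition matrix of an optimal policy of the base MDP of $I$. The two base MDPs agree outside $Z$, so
$$V^\circ_I-V^\circ_{I'}\le\gamma P^\circ(V^\circ_I-V^\circ_{I'})+4RH\,\mathbf 1_Z .$$
Iterating this inequality and its symmetric counterpart gives
$$|Q^\circ_I(j,a)-Q^\circ_{I'}(j,a)|\le4RH\,(G\mathbf 1_Z)(j)\qquad\text{for }j\notin Z.$$
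At an unspoiled state, the gaps in the two instances thus differ by at most $\tau/2$. By Lemma 1(a), the set $\mathcal A_j$ computed from $I'$ contains every free action used by $\pi^\star_j$. Also, every action in $\mathcal A_j$ has gap at most $3\tau$ in $I$.

*Step 2: Policy errors give small gradient errors.* For any admissible pair and any depth, we claim that
$$\big|D_{s,I}^{ab}(\pi^\star)-D_{s,I'}^{ab}(\hat\pi)\big|\lesssim\sum_jB(s,j)\big[\ell\,\mathrm{TV}(\hat\pi_j,\pi^\star_j)+\mathbf 1\{j\text{ is spoiled}\}\big].\tag{11}$$

First move $\pi^\star$ linearly to $\hat\pi$ on the unspoiled states. By Step 1, this path is near-greedy in $I$, and it moves mass only between actions of gap at most $3\tau$. Lemmas 1(b) and 2(a) give the first term of (11). Next change the policy on the spoiled states, and finally change the base rewards on $Z$. Lemma 2 bounds both changes by the second term.

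*Step 3: Reduction to one probability.* Fix $s$. For $a\in F_s$, let $T_a$ be the event that $a$ and some other free action at $s$ both have gap at most $3\tau$ in $I$.

Suppose $s$ is unspoiled. If $|\mathcal A_s|=1$, then $\hat\pi_s=\pi^\star_s$. Otherwise $T_a$ holds for each $a\in\mathcal A_s$, and $\pi^\star_s$ is a candidate in line 5 of the algorithm. By the triangle inequality,
$$\mathrm{TV}(\hat\pi_s,\pi_s^\star)\le\mathbf 1\{s\text{ is spoiled}\}+\mathbf 1\{I_s=I_s'\}\sum_{a\in F_s}\mathbf 1_{T_a}\,|\hat t_{s,a}-\pi^\star(a|s)| .\tag{12}$$

To bound the expectation of the summand for $a$, replace $I'_s$ by $I_s$ and drop the indicator of $I_s=I'_s$. Then replace the law of the reward parameters at $s$ by the uniform law. By independence across states, this costs a factor of at most $3A\Phi$. We use this modified law in Steps 4 and 5.

*Step 4: Averaging over the reward at $s$.* Condition on all randomness except $(z,\zeta)=(z_s,\zeta_{s,a})$. This pair has conditional density at most $1$. The profile $U$ of $I$ is now fixed. So is the fitted profile $\hat U$, because every probe used to build it discarded $(z,\zeta)$.

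We check the hypotheses of Lemma 3(b) on $T_a$. Almost surely, the line $z+t\zeta$ stays in $(-1,3d_s+2)$. Let $a'\ne a$ be a free action of gap at most $3\tau$. Replace the free part of $\pi^\star_s$ by $te_a+(m_s-t)e_{a'}$. By Lemma 1(b), this changes $f/\rho(s)$ by $\lesssim\ell$, which is at most $1$ when $K$ is large enough. So $U$ varies by at most $1$ along the line.

By (2), Lemma 3(b) and Lemma 4,
$$\mathbb E\,\mathbf 1_{T_a}|\hat t_{s,a}-\pi^\star(a|s)|\lesssim\mathbb E\sum_\omega|\omega|\,|q_\omega-\hat q_\omega|+n^{-1/2}.\tag{13}$$
Here $q_\omega$ is taken at the first probed point of $\omega$, or at its centre if no probe hit it.

*Step 5: The recursion.* A cell is missed with probability at most $e^{-Np/(An^2)}$, and then $|q_\omega-\hat q_\omega|\lesssim1$.

Given that a cell is hit, its first probed point is uniform in the cell. The other pins of that probe keep their independent laws. Averaging over cells therefore makes $(t,c)$ uniform on $\Omega$.

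Let $I^+$ be $I$ with only $(s,a)$ pinned at $(t,c)$. Let $I'^+$ be $I'$ with all the pins of the probe. Given $t$, the pair $(I^+,I'^+)$ is $(\delta+p)$-admissible. Indeed, states remain independent, each other state gains a pin with probability at most $p$, and the new reward parameters at $s$ are uniform on their new box.

Both $q_\omega$ and $\hat q_\omega$ are minima of $D_s^{ab}$ over the same actions $b$. Applying (10) and (11) to the new pair bounds the contribution of the hit cells to (13) by
$$\lesssim\ell\,e_{k-1}(\delta+p)+(\delta+p)/\ell .$$
Substituting in (12), and restoring the factor $3A\Phi$, proves the lemma. ∎

**Proof of Theorem 1.** Choose $C$ so that $(A\Gamma)^C\ge K$. If $\kappa<\epsilon$, increase the bound $\ell$ until $\kappa=\epsilon$. Assumption 2 still holds, and the depth is then at most $2$. So we may assume $1/\ell\lesssim\Phi/\epsilon$.

The original instance, paired with itself, is $0$-admissible. Iterating Lemma 5 from $e_0\le1$ gives
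$$e_k(0)\le\kappa^k+2K\Phi\Big[\frac{kp}{\ell}+n^{-1/2}+e^{-Np/(An^2)}\Big].$$
The first term is at most $\epsilon/2$. The second is at most $\epsilon/2$ for suitable $1/p$, $n$ and $N$ of size $(A\Gamma\Phi/\epsilon)^{O(1)}$. This proves the bound on the policy.

Both $\hat\pi$ and $\pi^\star$ are near-greedy. Integrating the gradient between them and using Lemma 1(b) gives
$$\mathrm{SubOpt}(\hat\pi)\lesssim\ell\sum_s\rho(s)\,\mathrm{TV}(\hat\pi_s,\pi^\star_s).$$
For $C$ large enough, the prefactor is at most $1$, which proves the bound on the value.

There are $N^{O(k)}$ recursive calls. Each solves one MDP and polynomially many linear systems and linear programs of polynomial size. ∎

**Proof of Corollary 1.** CaPG uses the environment only through three kinds of numbers: entries of $\xi$, gaps and slopes. Their total count is at most $\mathcal N=S(A\Gamma\Phi/\epsilon)^{O(k)}$.

First add noise to the exact algorithm. Replace each entry of $\xi$ by $(1-\eta)\xi+\eta Y$, and add $\eta Y$ to every gap and slope. Each $Y$ is a fresh uniform variable on $[0,1]$. Take $\eta=(A\Gamma\Phi/\epsilon)^{-O(1)}$ small enough. The effects are as follows.

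- The new rewards satisfy Assumption 1 with $2\Phi$, and change every value by at most $H\eta$.
- Step 1 of Lemma 5 tolerates an additional gap error of $\tau/2$.
- The noise on the slopes adds $\lesssim\Phi\eta$ to the recursion.

So the noisy algorithm attains expected suboptimality $\epsilon/2$.

Each exact number can be estimated to accuracy $\eta'$, with failure probability $\eta'$, from $\mathrm{poly}(S,A,H,1/\min\rho,1/\eta')$ trajectories. To do so, mix the policy slightly with the uniform policy, so that every state-action pair occurs at the first step. Estimate $r$ and $P$ by averages, and their derivatives by finite differences. Assumption 2 bounds the second derivatives by $1/\min\rho$. Gaps and slopes are Lipschitz in these data, with polynomial constants.

Replacing an exact number by its estimate changes the conditional law of its noisy version by at most $\eta'/\eta+\eta'$ in total variation. The two runs can therefore be coupled to agree except with probability $2\mathcal N\eta'/\eta$. Since $\mathrm{SubOpt}\le3H$, the choice $\eta'=\epsilon\eta/(12H\mathcal N)$ suffices. ∎

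## E Convergence of CaPG for Exogenous PeMDPs

**The one-dimensional algorithm.** A pin now only fixes $x_s=t$. At depth $0$, return any feasible point. At depth $k\ge1$, run $N$ probes. Each probe pins every free coordinate independently with probability $p$, at a uniform value. It then obtains $\hat x$ at depth $k-1$, deploys it, and records $q_s(\hat x)$ for each new pin.

For each free $s$, divide $[0,1]$ into $n$ equal cells. Let $\hat q$ on a cell be the first record there, or $0$ if there is none. Return
$$\hat x_s\in\arg\max_{t\in[0,1]}\Big[\Delta_st+\int_0^t\hat q\Big].$$

**Proof of Theorem 2.** Let $I$ have deterministic pins. Let $I'$ have random pins, independent across states and independent of the rewards, with $\Pr(I_j\ne I'_j)\le\delta$ for each $j$. Define $e_k(\delta)$ as the supremum of $\mathbb E|\hat x_s-x_s^\star|$, where $x^\star$ is the optimum of $I$ and $\hat x$ is computed from $I'$.

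Fix $s$. The event $I_s\ne I'_s$ contributes at most $\delta$. If $s$ has the same pin in both instances, the error is zero. It remains to treat the case where $s$ is free in both.

Remove the constant and the term $\mu_s\Delta_sx_s$ from (5). Let $\mu_sU(t)$ be the maximum of what remains, subject to the pins of $I$ and $x_s=t$. Let $x^t$ be a maximiser. Then $x^\star_s$ maximises $\Delta_st+U(t)$. Neither $U$ nor $\hat q$ depends on $\Delta_s$, so Lemma 3(a) gives
$$\mathbb E|\hat x_s-x^\star_s|\le\varphi\,\mathbb E\int_0^1|U'-\hat q| .$$

The function $U(t)+\Lambda t^2/2$ is convex, and $q_s(x^t)+\Lambda t\in[-\Lambda,2\Lambda]$ is a subgradient of it. Hence $U'(t)=q_s(x^t)$ almost everywhere, and the oscillations of $q_s(x^t)$ over the $n$ cells sum to at most $4\Lambda$.

A cell is missed with probability at most $e^{-Np/n}$. At a probed point $t$, both $x^t$ and the probe's output have $s$-th coordinate $t$. The expected difference between their values of $q_s$ is therefore at most $Je_{k-1}(\delta+p)$. Altogether,
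$$e_k(\delta)\le\delta+\kappa\,e_{k-1}(\delta+p)+\varphi\Lambda\big(4/n+e^{-Np/n}\big).$$
Iterating gives
$$e_k(0)\le\kappa^k+k^2p+k\varphi\Lambda\big(4/n+e^{-Np/n}\big).$$
This is at most $\epsilon$ for suitable $1/p$, $n$ and $N$ polynomial in $k(1+\varphi\Lambda)/\epsilon$. The bound on the value follows because the derivative of (5) in $x_s$ is at most $\mu_s(1+\Lambda)$ in absolute value. ∎

## F Hardness Beyond the Threshold (Theorem 3)

Multiply $\Delta$ and $u$ by $\varphi$, so that the $\Delta_s$ are uniform on $[-\frac12,\frac12]$. Take $\pi_0$ to be the uniform policy. We must maximise
$$\mathcal F(x)=\frac1S\sum_s\Delta_sx_s+g(x)$$
to accuracy $\epsilon_\kappa$, under the constraints $J,\Lambda\le\kappa$.

**Proof of part (a).** Choose $\eta\in(0,\frac14)$ and $\epsilon_\kappa>0$ such that
$$\frac\kappa2\Big(\frac12-2\eta\Big)^2\ge\frac18+2\epsilon_\kappa .$$
This is possible because $\kappa>1$. Let $\psi$ be a $C^2$ function that vanishes on $(-\infty,\eta]$, with $0\le\psi''\le\kappa$ everywhere and $\psi''=\kappa$ on $[2\eta,\infty)$.

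Draw $\sigma\in\{\pm1\}^S$ uniformly, independently of the rewards. Set
$$m(x)=\frac1S\sum_s\sigma_s(x_s-\tfrac12),\qquad u_x(s,a)=\psi(m(x)).$$
Then $g=\psi(m)$ and $q_s=\sigma_s\psi'(m)$, so $J,\Lambda\le\kappa$. The policy $x_s=\mathbf 1\{\sigma_s=1\}$ has $m=\frac12$, and its linear term has mean zero. Hence
$$\mathbb E\max\mathcal F\ge\psi(\tfrac12)\ge\tfrac18+2\epsilon_\kappa .$$

Consider an algorithm with at most $\mathcal T$ deployments, and first run it with $u\equiv0$. Its queries and output are then independent of $\sigma$. By Hoeffding's inequality, they all satisfy $m(x)\le\eta$, except with probability $(\mathcal T+1)e^{-2\eta^2S}$. When they do, the run in the true environment is identical, and $g(\hat x)=0$.

The linear term is always at most $\frac1S\sum_s\max(\Delta_s,0)$, which has mean $\frac18$. Also $g\le\kappa/8$. Thus
$$\mathbb E\,\mathcal F(\hat x)\le\frac18+\frac\kappa8(\mathcal T+1)e^{-2\eta^2S}.$$
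An expected error of at most $\epsilon_\kappa$ for every $\sigma$ therefore forces $\mathcal T+1\ge(8\epsilon_\kappa/\kappa)\,e^{2\eta^2S}$. ∎

**Proof of part (b).** Maximum cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). Thus there is $\alpha>0$ such that, on cubic graphs with $n$ vertices, it is NP-hard to find a cut within $\alpha n$ edges of the maximum.

*Step 1: The instance.* Replace each vertex $v$ by a block of $b$ states, and let $m_v$ be the average of $x_s-\frac12$ over the block. Put $\eta=(\kappa-1)/3$. For $s$ in block $v$ and $a\in\{0,1\}$, define the affine response
$$u_x(s,a)=\tfrac12(a-\tfrac12)\Big(m_v-\eta\sum_{v'\sim v}m_{v'}\Big).$$
With $\mathcal C(m)=-\sum_{\{v,v'\}\in E}m_vm_{v'}$, this gives
$$g=\frac1n\Big[\frac12\sum_vm_v^2+\eta\,\mathcal C(m)\Big],\qquad q_s=m_v-\eta\sum_{v'\sim v}m_{v'}.$$
So $J,\Lambda\le1+3\eta=\kappa$.

*Step 2: The random rewards cancel the diagonal term.* Given $m_v$, the largest possible block average of $\Delta_sx_s$ is the integral of the block's empirical quantile function over $[\frac12-m_v,1]$. For the uniform law, this integral equals $\frac18-\frac12m_v^2$.

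The error is at most the $L^1$ distance $W_v$ between the two quantile functions. This equals the $L^1$ distance between the two distribution functions, so $\mathbb EW_v\le1/(2\sqrt b)$. Put $\bar W=\frac1n\sum_vW_v$. Then, for every $x$,
$$\mathcal F(x)\le\frac18+\frac\eta n\,\mathcal C(m(x))+\bar W,\qquad\max\mathcal F\ge\frac18+\frac\eta n\max\mathcal C-\bar W .$$

*Step 3: Rounding.* Given the algorithm's output, place each vertex $v$ on the first side independently with probability $m_v+\frac12$. The expected size of this cut is $|E|/2+2\mathcal C(m)$. Since $\mathcal C$ is multilinear, the maximum cut has size $|E|/2+2\max\mathcal C$. The expected shortfall is therefore at most
$$\frac{2n}{\eta}\big(\epsilon_\kappa+b^{-1/2}\big).$$
Decrease $\epsilon_\kappa$ to at most $\alpha\eta/12$, and take a constant $b\ge(12/(\alpha\eta))^2$. The expected shortfall is then at most $\alpha n/3$. By Markov's inequality, we obtain a cut within $\alpha n$ edges of the maximum with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
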